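# Trading Features for Precision in Linear Bellman Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketch dynamic programming summarises a return distribution by $m$ linearly updated numbers, and its known Wasserstein guarantees are of order $1/m$. We ask how far this can be improved for processes with $n$ states and $k$ equally spaced rewards, when the summary is known up to a worst-case relative perturbation $\delta$. By embedding the reward sequence rather than the return alone, we construct a sketch of dimension $\mathrm{poly}(n)$ that determines the return distribution exactly. We then prove a lower bound for all linear sketches and all decoders, valid for every rational and almost every discount factor $\gamma$. For $n\ge\ln^2(1/\delta)$ and $n^{14}\le m\le\delta^{-o(1)}$ the bounds match, and the optimal error is $\delta^{\min\{1,\alpha_*\}+o(1)}$ with an explicit exponent $\alpha_*$. For binary rewards and rational $\gamma$, polynomial-size sketches with polynomial condition number exist exactly when $\gamma<1/\sqrt2$. Constants depend on $k$ and $\gamma$, and we do not claim efficient decoding.

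## 1. Introduction

Distributional reinforcement learning must describe the law of the return with finitely many numbers. Wenliang et al. (2024) proposed storing a vector $U(x)\in\mathbb R^m$ at each state and updating it by

$$U(x)\leftarrow\mathbb E_x[B_R\,U(X')],\tag{Sketch-DP}$$

with one matrix $B_r$ for each reward. They regard this vector as a lossy summary, and prove an $O(1/m)$ error bound for indicator features. Bringas Miranda et al. (2026) obtain the same rate from moments, with a better dependence on the horizon.

Neither guarantee uses the number of states. Yet an $n$-state process has only $O(kn^2)$ parameters, so a much smaller error might be possible once $m$ is polynomial in $n$.

We show that the error can then be made zero, and that the real constraint is the precision $\delta$ of the stored vector. The governing exponent is

$$\alpha_*=\frac{2\ln(1/\gamma)}{\ln K},\qquad K=\begin{cases}\min\{k,b\}&\text{if }\gamma=a/b\text{ in lowest terms},\\ k&\text{if }\gamma\text{ is irrational}.\end{cases}\tag{1}$$

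There are two main results.

- **A construction** (Theorem 4.2). For every $\gamma$, every $\alpha\in(0,1]$ with $\alpha<\alpha_*$, and $m\ge Cn^{13}$, a linear sketch attains error $O(\delta+n^{13}\delta^\alpha/m)$.
- **A lower bound** (Theorem 4.6). For rational and almost every $\gamma$, the exponent $\alpha_*$ cannot be improved with $\delta^{-o(1)}$ features. The hard instances have only $O(\ln^{3/2}(m/\delta))$ states.

The lower bound also limits what more features can achieve. Take $\gamma=0.99$, at least 100 reward levels, and $\delta=m^{-2}$. Then no linear sketch attains the rate $m^{-1.2}$, even on processes with $\ln^2m$ states.

## 2. Background

### 2.1 Reward processes and returns

Fix $k\ge2$, $\mathcal R=\{0,\frac1{k-1},\dots,1\}$, $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. An *$n$-state process* $z$ consists of a kernel $P(r,x'\mid x)$ on at most $n$ states, with rewards in $\mathcal R$, together with an initial state.

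For a finite or infinite word $w=w_0w_1\cdots$, write $g(w)=\sum_j\gamma^jw_j$. The return distribution $\eta(z)$ is the law of $g(R_0R_1\cdots)\in[0,H]$. Errors are measured in the Wasserstein distance $W_1(\nu,\nu')=\sup_f\int f\,d(\nu-\nu')$, where $f$ ranges over 1-Lipschitz functions. For matrices indexed by letters, $B_w$ means $B_{w_0}B_{w_1}\cdots$. We write $\mathbf 1_i$ for a standard basis vector.

### 2.2 Sketches and precision

**Definition 2.1 (Linear Bellman sketch).** A *sketch of dimension $m$ for $n$ states* consists of matrices $B_r\in\mathbb R^{m\times m}$, a vector $u_0$, and a norm on $\mathbb R^m$. On every $n$-state process $z$, (Sketch-DP) started from $U\equiv u_0$ must converge, and its limit $U(z)$ at the initial state must satisfy $\|U(z)\|\le1$.

The last condition fixes the scale. The definition covers every convergent, bounded instance of the algorithm of Wenliang et al. (2024), as well as categorical and moment dynamic programming.

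**Definition 2.2 (Minimax error).** For $0\le\delta<1$, let

$$\mathcal E(n,m,\delta)=\inf_{\text{sketch},\ \iota}\ \sup_{z}\ \sup_{\|u-U(z)\|\le\delta}W_1\big(\iota(u),\eta(z)\big).$$

The infimum is over sketches of dimension at most $m$ and arbitrary maps $\iota$ from vectors to distributions. The first supremum is over $n$-state processes.

We use two elementary facts. First, if $\|U(z)-U(z')\|\le2\delta$, then on their midpoint every decoder errs by at least $W_1(\eta(z),\eta(z'))/2$ for one of the two processes. Second, a decoder that returns $\eta(z')$ for any $z'$ consistent with $u$ errs by at most the supremum of $W_1$ over such pairs.

## 3. A lossless Bellman sketch

Suppose that $\psi:\mathcal R^{\mathbb N}\to\mathbb R^m$ is continuous and satisfies

$$\psi(r\sigma)=B_r\psi(\sigma)\tag{2}$$

for all rewards $r$ and reward sequences $\sigma$. With $u_0=\psi(00\cdots)$, the $t$-th iterate of (Sketch-DP) is $\mathbb E[\psi(R_0\cdots R_{t-1}00\cdots)]$. This converges to the mean embedding $\mathbb E[\psi(R_0R_1\cdots)]$. We build such a $\psi$ from three ingredients.

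**Recoding the rewards.** We rewrite reward words over an alphabet $\Sigma$ of size $K$, using a finite set $Q\ni0$ of carries and a rule $(r,q)\mapsto(e,q')$. Given $w\in\mathcal R^t$, set $q_t=0$ and apply $(w_j,q_{j+1})\mapsto(e_j,q_j)$ from right to left. Put $\mathrm{out}(w)=e_0\cdots e_{t-1}$ and $\mathrm{car}(w)=q_0$. We need this pair to determine $g(w)$.

If $K=k$, take $Q=\{0\}$ and $e=r$. Otherwise $\gamma=a/b$ and $K=b$. Define the rule by division with remainder:

$$(k-1)r+q=e+bi,\qquad 0\le e<b,\qquad q'=ai.$$

Then $q'\le\gamma(k-1+q)$, so we may take $Q=\{0,\dots,\lfloor(k-1)\gamma H\rfloor\}$. Since $bi=q'/\gamma$, telescoping gives $(k-1)g(w)=g(\mathrm{out}(w))+\mathrm{car}(w)/\gamma$.

**Compressing the first rewards.** Say that $c:\Sigma^t\to\mathbb R$ has *rank at most $d$* if $c(e)=C_1(e_0)\cdots C_t(e_{t-1})$ for matrices with at most $d$ rows and columns. Given $\Gamma_{1,e}\in\mathbb R^{D\times1}$ and $\Gamma_{t,e}\in\mathbb R^{D\times D}$ for $t\ge2$, define linear maps by $T_0=1$ and

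$$T_t\mathbf 1_{e_0\cdots e_{t-1}}=\Gamma_{t,e_0}\Gamma_{t-1,e_1}\cdots\Gamma_{1,e_{t-1}}.$$

**Proposition 3.1 (Embedding low-rank functions).** *For all $L\ge d\ge1$, there are such matrices with $D=O_K(L^4d^2)$ for which, for every $t\le L$,*

$$\|T_t\mathbf 1_e\|_2\le2\ \text{ for all }e\in\Sigma^t,\qquad\|T_tc\|_2\ge\tfrac13\|c\|_2\ \text{ for all }c\text{ of rank at most }d.$$

Proofs omitted from the main text appear in Appendix A.

**Polynomials of the remaining return.** Fix an integer $M\ge1$. Let $\mathcal F$ be the space of functions $h(\sigma)=p_{\sigma_0}(g(\sigma))$ on $\mathcal R^{\mathbb N}$, where each $p_r$ is a polynomial of degree at most $nM$. This space has dimension at most $k(nM+1)$. If $h\in\mathcal F$, then $h_r:\sigma\mapsto h(r\sigma)$ also lies in $\mathcal F$.

**The sketch.** Take $d=2n|Q|$, and let $L=O(d^2)$ be as in Proposition 4.1 below. For $0\le t\le L$, split $\sigma=w\sigma'$ with $|w|=t$, and set

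$$\psi^{t}(\sigma)(q,h)=\mathbb 1\{\mathrm{car}(w)=q\}\;h(\sigma')\;T_t\mathbf 1_{\mathrm{out}(w)}\qquad(q\in Q,\ h\in\mathcal F).$$

This is linear in $h$, so $\psi=(\psi^0,\dots,\psi^L)$ has $O(LDnM)=O(n^{13}M)$ coordinates. It is continuous, and it satisfies (2) because

$$\psi^0(r\sigma)(q,h)=\psi^0(\sigma)(q,h_r),\qquad\psi^t(r\sigma)(q',h)=\sum_{(q,e):\,(r,q)\mapsto(e,q')}\Gamma_{t,e}\,\psi^{t-1}(\sigma)(q,h).$$

We use the norm

$$\|U\|=\tfrac12\max_{t,q}\ \sup_{\|h\|_\infty\le1}\|U^t(q,h)\|_2.$$

Proposition 3.1 gives $\|\psi(\sigma)\|\le1$, so Definition 2.1 is satisfied.

*Remark 3.2 (Bellman closedness).* These features depend on the reward sequence, and not only on its return. There is thus no conflict with the characterisation of Bellman closed return statistics by Rowland et al. (2019). The lower bound below covers both kinds of feature.

## 4. Error analysis

### 4.1 Upper bound

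The sketch records the first $L$ rewards individually, but the return depends on all of them. The following proposition bridges this gap.

**Proposition 4.1 (Short words control long words).** *Let $(\hat A_e)_{e\in\Sigma}$ be real $d\times d$ matrices such that $\sum_e\hat A_e\otimes\hat A_e$ has spectral radius at most 1. For real vectors $u,v$, define $c_t(e)=u^\top\hat A_ev$ on $\Sigma^t$. Let $\tau\in(0,1]$ and $L=\lceil d^2\ln(2/\tau)/\ln(1+\tau)\rceil$. Then for every $t$,*

$$\|c_t\|_2\le(1+\tau)^t\max_{i\le L}\|c_i\|_2.$$

**Theorem 4.2 (Stable exact recovery).** *Let $\alpha\in(0,1]$ satisfy $\alpha<\alpha_*$. There is $C=C(k,\gamma,\alpha)$ such that, for all $n,M\ge1$, some sketch of dimension at most $Cn^{13}M$ satisfies*

$$W_1(\eta(z),\eta(z'))\le C\Big(\|U(z)-U(z')\|+\frac{\|U(z)-U(z')\|^\alpha}{M}\Big)$$

*for all $n$-state processes $z,z'$. In particular, for $m\ge Cn^{13}$,*

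$$\mathcal E(n,m,\delta)=O\big(\delta+n^{13}\delta^\alpha/m\big),\qquad\mathcal E(n,m,0)=0.$$

*Proof.* Since $\alpha<\alpha_*$, we can choose $\tau\in(0,1]$ with $\lambda:=\gamma K^{\alpha/2}(1+\tau)<1$. Use the sketch of Section 3, and write $\beta=\|U(z)-U(z')\|$.

*Step 1: words of every length.* On the disjoint union of the two state spaces, let $A_r(x,x')=P(r,x'\mid x)$. Let $u$ be the difference of the indicators of the two initial states, and let $v_h(x)=\mathbb E_x[h(R_0R_1\cdots)]$. Put

$$N_{r,e}(q',q)=\mathbb 1\{(r,q)\mapsto(e,q')\},\qquad\hat A_e=\sum_rA_r\otimes N_{r,e}.$$

For $e\in\Sigma^t$, define

$$c_t^{q,h}(e)=\sum_{w:\ \mathrm{out}(w)=e,\ \mathrm{car}(w)=q}u^\top A_wv_h=(u\otimes\mathbf 1_q)^\top\hat A_e\,(v_h\otimes\mathbf 1_0).$$

This function has rank at most $d$. For $t\le L$, the $(t,q,h)$ component of $U(z)-U(z')$ is $T_tc_t^{q,h}$. Hence $\|c_t^{q,h}\|_2\le6\beta$ whenever $t\le L$ and $\|h\|_\infty\le1$.

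The entries of every power of $\sum_e\hat A_e$ are probabilities. The nonnegative matrix $\sum_e\hat A_e\otimes\hat A_e$ is entrywise at most $(\sum_e\hat A_e)^{\otimes2}$, so it has spectral radius at most 1. Proposition 4.1 now gives

$$\|c_t^{q,h}\|_2\le6\beta(1+\tau)^t\qquad\text{for all }t\text{ and all }\|h\|_\infty\le1.\tag{3}$$

*Step 2: bounded tests.* A *level-$t$ test* is a function $F(w\sigma')=h_{\mathrm{out}(w),\mathrm{car}(w)}(\sigma')$, where $|w|=t$ and each $h_{e,q}\in\mathcal F$ has supremum norm at most 1.

From the compact set $\{v_h:\|h\|_\infty\le1\}$, choose a basis $v_{h_1},\dots,v_{h_j}$ of its span with maximal volume. Here $j\le2n$. By Cramer's rule, every element of the set has coefficients in $[-1,1]$ in this basis. Using (3) and Cauchy–Schwarz,

$$|\mathbb E_zF-\mathbb E_{z'}F|=\Big|\sum_{e,q}c_t^{q,h_{e,q}}(e)\Big|\le\sum_{q,i}\|c_t^{q,h_i}\|_1\le6d\beta K^{t/2}(1+\tau)^t.$$

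The left-hand side is also at most 2. Since $\min\{1,y\}\le y^\alpha$,

$$\gamma^t\,|\mathbb E_zF-\mathbb E_{z'}F|\le2(3d\beta)^\alpha\lambda^t.\tag{4}$$

*Step 3: Lipschitz tests.* Let $f$ be 1-Lipschitz with $f(0)=0$. Jackson's theorem states that a $\Lambda$-Lipschitz function on $[0,H]$ is uniformly within $C_0\Lambda H/j$ of a polynomial of degree at most $j$, where $C_0$ is absolute. For each $t$ and each value $y_0$ of $g$ on $\mathcal R^t$, choose such a polynomial $p_{t,y_0}$ of degree at most $nM$ for the function $y\mapsto f(y_0+\gamma^ty)$.

Set $f_t(w\sigma')=p_{t,g(w)}(g(\sigma'))$ for $|w|=t$. Then

$$\|f_t-f\circ g\|_\infty\le C_0H\gamma^t/(nM).$$

For $|w|=t$, the function $\sigma'\mapsto(f_{t+1}-f_t)(w\sigma')$ lies in $\mathcal F$ and depends on $w$ only through $g(w)$. Thus $f_{t+1}-f_t$ is $2C_0H\gamma^t/(nM)$ times a level-$t$ test. Also $f_0\in\mathcal F$, with $\|f_0\|_\infty\le(1+C_0)H$. Telescoping and applying (4),

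$$|\mathbb E_z[f\circ g]-\mathbb E_{z'}[f\circ g]|\le2(1+C_0)H\beta+\frac{4C_0H(3d\beta)^\alpha}{(1-\lambda)\,nM}.$$

Finally, $d^\alpha\le2n|Q|$. This proves the first claim, and the bounds on $\mathcal E$ follow by using the consistent decoder of Section 2.2. ∎

### 4.2 Lower bound

Step 2 loses a factor of $\sqrt K$ for each reward. We now show that every small sketch suffers essentially this loss, under an arithmetic condition on $\gamma$. Let $S$ be the set of the $K$ smallest rewards.

**Definition 4.3 (Separation).** For $\kappa\ge1$, the discount factor is *$\kappa$-separated* if there is $c_0>0$ such that $|g(w)-g(w')|\ge c_0K^{-\kappa s}$ for all $s$ and all distinct $w,w'\in S^s$.

**Proposition 4.4 (Separated discount factors).** *Every $\gamma=a/b$ in lowest terms is $\kappa$-separated with $\kappa=\ln b/\ln K$. In particular, $\kappa=1$ if $k\ge b$. Lebesgue-almost every $\gamma$ is $\kappa$-separated for some $\kappa$.*

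The hard instance hides an oscillation in the return distribution. Cut a reward word into blocks of length $s$. All information passed from one block to the next goes through $m$ linear coordinates. For a suitable frequency, this costs a factor of about $mK^{-s}$ in energy at each block, and these costs multiply.

**Proposition 4.5 (A hidden frequency).** *Let $\gamma$ be $\kappa$-separated. Let $s,J\ge1$ be integers, put $\ell=sJ$, and suppose that $\xi:=2(m+1)K^{-s}\le1/4$. For every sketch of dimension at most $m$ for $n\ge6\ell^{3/2}$ states, there are $n$-state processes $z,z'$ with*

$$\|U(z)-U(z')\|\le2\xi^{J/2},\qquad W_1(\eta(z),\eta(z'))\ge\frac{c_0}{18}K^{-\kappa s}\gamma^{\ell-s}.$$

Optimising the block length gives the main lower bound.

**Theorem 4.6 (Features against precision).** *Let $\gamma$ be $\kappa$-separated. There are $c,C>0$, depending only on $k,\gamma,\kappa$, such that for all $m\ge1$, $\delta\in(0,1)$ and $n\ge C\ln^{3/2}(2m/\delta)$,*

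$$\mathcal E(n,m,\delta)\ge c\max\left\{\delta,\ \exp\Big[-\Big(\sqrt{\kappa\ln(16Km)}+\sqrt{\alpha_*\ln(1/\delta)}\Big)^2\Big]\right\}.$$

*Proof.* For the first term, compare the all-zero process with one whose first reward is 1 with probability $\delta$ and whose other rewards are all zero. Their sketches differ by at most $2\delta$, and their return distributions are at distance $\delta$.

For the second term, put

$$\mu=\ln(16Km),\quad A=\ln(1/\delta),\quad y=\sqrt{\alpha_*A\mu/\kappa},\quad s=\Big\lfloor\frac{\mu+y}{\ln K}\Big\rfloor,\quad J=\Big\lceil\frac{2A}{y}\Big\rceil.$$

Then $K^s\ge16m\exp(y)$, so $\xi\le\exp(-y)/4$ and $\xi^{J/2}\le\delta$. Also $\ell=sJ=O(\mu+A)$, so Proposition 4.5 applies when $C$ is large enough. It gives $\mathcal E\ge\frac{c_0}{36}K^{-\kappa s}\gamma^{(J-1)s}$. By (1),

$$\kappa s\ln K+(J-1)s\ln\frac1\gamma\le\kappa(\mu+y)+\frac{\alpha_*A}{y}(\mu+y)=\big(\sqrt{\kappa\mu}+\sqrt{\alpha_*A}\big)^2.\qquad∎$$

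### 4.3 The optimal exponent

The *condition number* of a sketch for $n$ states is the least $\Lambda$ such that $W_1(\eta(z),\eta(z'))\le\Lambda\|U(z)-U(z')\|$ for all $n$-state processes $z,z'$.

**Corollary 4.7.** *Fix $k$ and a $\kappa$-separated $\gamma$.*

1. *If $\delta\to0$, $n\ge\ln^2(1/\delta)$ and $n^{14}\le m\le\delta^{-o(1)}$, then*
$$\mathcal E(n,m,\delta)=\delta^{\min\{1,\alpha_*\}+o(1)}.$$
2. *If $K\gamma^2<1$, there are sketches of dimension $\mathrm{poly}(n)$ and condition number $O(1)$. If $K\gamma^2>1$, the dimension and the condition number cannot both be polynomial in $n$.*
3. *If $m\to\infty$, $\delta=m^{-p}$ for a fixed $p>0$, and $\ln^2m\le n\le m^{o(1)}$, then*
$$\min\{p,\,1+\alpha_*p\}-o(1)\le\frac{\ln(1/\mathcal E(n,m,\delta))}{\ln m}\le\min\big\{p,\,(\sqrt\kappa+\sqrt{\alpha_*p})^2\big\}+o(1).$$

*Proof.* For parts 1 and 3, substitute into Theorems 4.2 and 4.6, and let $\alpha\uparrow\min\{1,\alpha_*\}$.

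For part 2, note that $K\gamma^2<1$ is equivalent to $\alpha_*>1$. In that case Theorem 4.2 applies with $\alpha=1$. Suppose instead that $\alpha_*<1$, and that both $m$ and $\Lambda$ are polynomial in $n$. Take $\delta=\exp(-\sqrt n)$. Then $\mathcal E\le2\Lambda\delta=\delta^{1-o(1)}$, while Theorem 4.6 gives $\mathcal E\ge\delta^{\alpha_*+o(1)}$. This is a contradiction. ∎

### 4.4 Concrete examples

**Binary rewards.** Here $K=2$ for every $\gamma$, so the threshold in part 2 is $\gamma=1/\sqrt2$.

**Clipped rewards.** For $k=3$ and $\gamma=0.99$, we have $\alpha_*\approx0.0183$. In the regime of part 1, each further bit of Wasserstein accuracy asymptotically costs about 55 bits of precision.

**Finely spaced rewards.** For $\gamma=0.99$ and $k\ge100$, we have $\kappa=1$ and $\alpha_*\approx0.00436$. At $\delta=m^{-2}$, part 3 places the optimal exponent of $1/m$ between $1.008$ and $1.196$. More generally, take an integer horizon $H$, $k\ge H$ and a fixed $p\ge1$. Both bounds on the exponent then tend to 1 as $H$ grows. In this sense, the $1/m$ rate of Wenliang et al. (2024) is asymptotically optimal already on processes with polylogarithmically many states.

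## 5. Related work

The recursion (Sketch-DP), for general features, is due to Wenliang et al. (2024). Exact moment recursions go back to Sobel (1982), and were characterised by Rowland et al. (2019). Bringas Miranda et al. (2026) obtain $O(H/m)$ error from moments using Kong and Valiant (2017), and treat noisy moments using Musco et al. (2025). These are the closest results to ours. Their approximation bounds do not exploit the number of states, and the lower bound of Bringas Miranda et al. on approximation error concerns one algorithm, quantile dynamic programming.

Stable recovery of a restricted model from a mean embedding is the theme of compressive statistical learning (Gribonval et al., 2021), where no Bellman recursion is imposed. Separating low-rank functions of words by matrix substitutions is the subject of noncommutative identity testing, where explicit polynomial-size constructions are now known (Bhardwaj et al., 2026; OpenAI, 2026). Those results concern exact non-vanishing, whereas our question is quantitative.

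Several tools are borrowed. Proposition 3.1 is a routine combination of Gaussian tensor-network embeddings (Rakhshan and Rabusseau, 2020; Ma and Solomonik, 2022) with a covering argument for tensor trains (Oseledets, 2011; Rauhut et al., 2017). The carry rule comes from rational-base numeration (Akiyama et al., 2008). Definition 4.3 is a form of exponential separation (Hochman, 2014). Simulating a damped rotation by a Markov chain on a polygon goes back to Dmitriev and Dynkin (1946).

## 6. Conclusion

On finite processes with finitely many equally spaced rewards, a linear Bellman sketch of polynomial size can be lossless. For rational and almost every discount factor, we have identified the exact exponent with which small sketches convert precision into accuracy. Three questions remain open here. The bounds in Corollary 4.7(3) do not coincide in general, although they are within a factor of two when $\kappa=1$. The factor $n^{13}$ has not been optimised. Finally, we have no efficient decoder for the sketch of Section 3.

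## Appendix A. Proofs

### Proof of Proposition 3.1

The case $t=0$ is trivial. Draw all entries of the $\Gamma_{t,e}$ independently from $\mathcal N(0,1/D)$.

*A fixed function.* Fix a nonzero $c:\Sigma^t\to\mathbb R$. For $0\le j\le t$, let $Z_j$ be the matrix with columns

$$Z_j[v]=\sum_{e\in\Sigma^j}c(ve)\,T_j\mathbf 1_e\qquad(v\in\Sigma^{t-j}).$$

Then $\|Z_0\|_F=\|c\|_2$, $Z_t=T_tc$, and $Z_{j+1}[v]=\sum_{e\in\Sigma}\Gamma_{j+1,e}Z_j[ve]$. So $Z_{j+1}$ is an independent Gaussian matrix times a rearrangement of $Z_j$.

Conditionally on $Z_j$, the ratio $\|Z_{j+1}\|_F^2/\|Z_j\|_F^2$ is a convex combination of $\chi^2_D/D$ variables. By convexity, its moment generating function is at most that of $\chi^2_D/D$. The usual Chernoff bound therefore shows that it differs from 1 by more than $1/(2L)$ with probability at most $2\exp(-D/(32L^2))$. Multiplying the ratios,

$$\tfrac12\|c\|_2^2\le\|T_tc\|_2^2\le2\|c\|_2^2\tag{5}$$

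holds except with probability at most $2L\exp(-D/(32L^2))$.

*A net.* Let $c$ have rank at most $d$ and $\|c\|_2=1$. By successive QR factorisations from the left, we may assume $\sum_eC_j(e)^\top C_j(e)=I$ for $j<t$. Then $\sum_e\|C_t(e)\|_2^2=1$, so every factor has operator norm at most 1.

Pad the factors with zeros to inner dimension $d$. Round their entries towards zero to multiples of $\varepsilon=1/(20LdK^L)$, and call the resulting function $\tilde c$. Each factor changes by at most $d\varepsilon$ in operator norm, so

$$\|c-\tilde c\|_1\le K^t\big((1+d\varepsilon)^t-1\big)\le1/10.$$

For each $t$ there are at most $(3/\varepsilon)^{LKd^2}=\exp(O_K(L^2d^2))$ such functions $\tilde c$. A union bound with a suitable $D=O_K(L^4d^2)$ therefore gives matrices for which (5) holds for all $t\le L$, all $\tilde c$, and all $\mathbf 1_e$. For these matrices, $\|T_t\mathbf 1_e\|_2\le\sqrt2$, and

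$$\|T_tc\|_2\ge\|T_t\tilde c\|_2-\sqrt2\,\|c-\tilde c\|_1\ge\frac{0.9}{\sqrt2}-\frac{\sqrt2}{10}>\frac13.\qquad∎$$

### Proof of Proposition 4.1

Let $Y=\sum_e\hat A_e\otimes\hat A_e$ and $N=d^2$. Then $\|c_t\|_2^2=(u\otimes u)^\top Y^t(v\otimes v)$. Let $\mu_0,\dots,\mu_{N-1}$ be the eigenvalues of $Y$, with multiplicity. For $t>L\ge N$, Newton interpolation and the Cayley–Hamilton theorem give

$$Y^t=\sum_{j<N}h_{t-j}(\mu_0,\dots,\mu_j)\prod_{i<j}(Y-\mu_iI),$$

where $h_{t-j}$ is the complete homogeneous symmetric polynomial. It is a sum of $\binom tj$ monomials, each of modulus at most 1. The coefficients of $\prod_{i<j}(x-\mu_i)$ have absolute sum at most $2^j$. Hence

$$\|c_t\|_2^2\le\sum_{j<N}\binom tj2^j\max_{i<N}\|c_i\|_2^2\le(2/\tau)^N(1+\tau)^t\max_{i<N}\|c_i\|_2^2.$$

By the choice of $L$, we have $(2/\tau)^N\le(1+\tau)^t$. The case $t\le L$ is immediate. ∎

### Proof of Proposition 4.4

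For distinct $w,w'\in S^s$, the number $(k-1)(g(w)-g(w'))$ is the value at $\gamma$ of a nonzero integer polynomial. This polynomial has degree less than $s$, and its coefficients are at most $K-1$ in modulus.

*Rational $\gamma$.* The leading coefficient is not divisible by $b$, so $a/b$ is not a root. The value is an integer multiple of $b^{-s}$, and the claim holds with $c_0=1/(k-1)$.

*Almost every $\gamma$.* Fix $\gamma_0<\varrho<1$. Consider any integer polynomial $p$ with coefficients at most $k-1$ in modulus and $p(0)\ne0$. Jensen's formula on the disc of radius $(1+\varrho)/2$ bounds the number of its zeros in $|x|<\varrho$ by some $N=N(k,\varrho)\ge1$.

Divide $p$ by the Blaschke product of these zeros for the disc $|x|<\varrho$. The quotient has no zeros in that disc, is bounded by $k/(1-\varrho)$, and has modulus at least 1 at the origin. By Harnack's inequality, its modulus on $[0,\gamma_0]$ is bounded below by a positive constant independent of $p$. The Blaschke factor of a zero $x_i$ has modulus at least $|x-x_i|/2$. Thus $\{\gamma\in[0,\gamma_0]:|p(\gamma)|<\varepsilon\}$ has measure $O(\varepsilon^{1/N})$, uniformly in $p$.

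There are at most $(2k)^s$ such polynomials of degree less than $s$. Take $\varepsilon=(4k)^{-Ns}$ and apply the Borel–Cantelli lemma. For almost every transcendental $\gamma\le\gamma_0$, this gives $|p(\gamma)|\ge c(\gamma)(4k)^{-Ns}$ for all $s$ and all such $p$, with $c(\gamma)>0$. Allowing $p(0)=0$ costs at most a further factor $\gamma^s$. Finally, let $\gamma_0\uparrow1$ along a sequence. ∎

### Proof of Proposition 4.5

Let $u_\infty=\lim_tB_0^tu_0$ be the sketch of an absorbing zero-reward state, and put $\Phi(w)=B_wu_\infty$. A process that emits a random word $w\in S^\ell$ and is then absorbed has sketch $\mathbb E[\Phi(w)]$. A single word is emitted by a chain of $\ell+1\le n$ states, so $\|\Phi(w)\|\le1$ on $S^\ell$. Write $\Delta=c_0K^{-\kappa s}\gamma^{\ell-s}$.

*Step 1: nested subspaces.* Give each $S^t$ the uniform probability measure. For $0\le j\le J$, let $\mathcal V_j\subseteq L^2(S^{sj})$ be the complex span of the constant function and the coordinates of $\Phi$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j$. Since $\Phi(vw)=B_v\Phi(w)$,

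$$\dim\mathcal V_j\le m+1,\qquad\mathcal V_j\subseteq L^2(S^s)\otimes\mathcal V_{j-1}.\tag{6}$$

For $\omega\in\mathbb R$ and $v\in S^s$, set $\chi_j(v)=\exp(\mathrm i\omega\gamma^{\ell-sj}g(v))$. Then $\chi:=\chi_J\otimes\cdots\otimes\chi_1$ is the function $w\mapsto\exp(\mathrm i\omega g(w))$ on $S^\ell$.

Define $\mathsf K_j:\mathcal V_{j-1}\to\mathcal V_j$ by $\mathsf K_jf=\Pi_j(\chi_j\otimes f)$. By (6), $\Pi_j=\Pi_j(I\otimes\Pi_{j-1})$. Therefore $\Pi_J\chi=\mathsf K_J\cdots\mathsf K_1 1$, and

$$\|\Pi_J\chi\|_{L^2}^2\le\prod_{j=1}^J\|\mathsf K_j\|_{\mathrm{HS}}^2.\tag{7}$$

*Step 2: choosing the frequency.* Draw $\omega$ from the Fejér density $(1-\cos\Delta\omega)/(\pi\Delta\omega^2)$. Its characteristic function is $(1-|t|/\Delta)_+$, and $\mathbb P(|\omega|>3/\Delta)\le4/(3\pi)<1/2$.

By separation, $\gamma^{\ell-sj}|g(v)-g(v')|\ge\Delta$ for $j\ge1$ and $v\ne v'$. Hence $\mathbb E_\omega[\chi_j(v)\overline{\chi_j(v')}]=\mathbb 1\{v=v'\}$. It follows that

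$$\mathbb E_\omega|\langle\chi_j,h\rangle|^2=K^{-s}\|h\|_{L^2}^2\qquad\text{for all }h\in L^2(S^s).$$

Let $(f_i)$ be an orthonormal basis of $\mathcal V_{j-1}$. By (6), any unit vector $F\in\mathcal V_j$ can be written as $\sum_ih_i\otimes f_i$ with $\sum_i\|h_i\|_{L^2}^2=1$. So $\mathbb E_\omega\sum_i|\langle\chi_j\otimes f_i,F\rangle|^2=K^{-s}$. Summing over an orthonormal basis of $\mathcal V_j$ gives

$$\mathbb E_\omega\|\mathsf K_j\|_{\mathrm{HS}}^2\le(m+1)K^{-s}.$$

Conditioning on $|\omega|\le3/\Delta$ at most doubles this expectation. Some $\omega$ in this range therefore has $J^{-1}\sum_j\|\mathsf K_j\|_{\mathrm{HS}}^2\le\xi$. Fix it. By (7) and the AM–GM inequality,

$$\|\Pi_J\chi\|_{L^2}\le\xi^{J/2}\le1/2.$$

Since $\mathcal V_J$ contains the constants, $|\mathbb E\chi|\le1/2$. The variances of $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$ thus sum to at least $3/4$. Let $f$ be the one with larger variance, and let $\bar f$ be its mean. As $\mathcal V_J$ is spanned by real functions, $\Pi_J$ commutes with taking real and imaginary parts. We obtain

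$$\operatorname{Var}f\ge3/8,\qquad|\bar f|\le1/2,\qquad\|\Pi_J(f-\bar f)\|_{L^2}\le\xi^{J/2}.\tag{8}$$

*Step 3: realising the oscillation with few states.* Let $z$ emit a uniform word of $S^\ell$ and then be absorbed. This takes $\ell+1$ states.

To define $z'$, put $N=\lceil4\sqrt\ell\rceil$ and $\rho=\cos(\pi/N)$. Then $\rho^\ell\ge1-\pi^2/32\ge2/3$. The disc of radius $\rho$ lies in the convex hull of the $N$-th roots of unity. So there are independent random $N$-th roots of unity $Z_{t,r}$ with means $\rho\exp(\mathrm i\omega\gamma^tr)$.

Draw $R_0,\dots,R_{\ell-1}$ uniformly from $S$, independently of each other and of the $Z_{t,r}$. Set $\zeta_0=1$ and $\zeta_{t+1}=\zeta_tZ_{t,R_t}$. This is a reward process on the states $(t,\zeta_t)$, and

$$\mathbb E[\zeta_\ell\mid R_0\cdots R_{\ell-1}=w]=\rho^\ell\chi(w).$$

Let $\theta(\zeta)=1+\operatorname{Re}\zeta$ or $1+\operatorname{Im}\zeta$, matching the choice of $f$. Reweight trajectories by $\theta(\zeta_\ell)\ge0$. The reweighted law is again Markov: with $\theta_t(\zeta)=\mathbb E[\theta(\zeta_\ell)\mid\zeta_t=\zeta]$, each transition probability is multiplied by $\theta_{t+1}(\zeta')/\theta_t(\zeta)$. States with $\theta_t=0$ are never reached and can be deleted.

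Merge the final layer into one absorbing zero-reward state, and call the result $z'$. It has at most $N\ell+1\le6\ell^{3/2}$ states. It emits $w$ with probability proportional to $1+\rho^\ell f(w)$, that is, with probability

$$K^{-\ell}\big(1+\vartheta\,(f(w)-\bar f)\big),\qquad\vartheta=\frac{\rho^\ell}{1+\rho^\ell\bar f}\in\Big[\frac49,\,2\Big].$$

*Step 4: comparing the processes.* The coordinates of $\Phi$ lie in $\mathcal V_J$. With expectations over a uniform word,

$$U(z')-U(z)=\vartheta\,\mathbb E[(f-\bar f)\,\Phi]=\vartheta\,\mathbb E\big[\big(\Pi_J(f-\bar f)\big)\,\Phi\big].$$

Since $\|\Phi\|\le1$, (8) gives $\|U(z')-U(z)\|\le2\xi^{J/2}$.

On the other hand, $f(w)$ equals $\cos(\omega g(w))$ or $\sin(\omega g(w))$, which is a $(3/\Delta)$-Lipschitz function of the return. Testing against it gives

$$W_1(\eta(z),\eta(z'))\ge\frac\Delta3\,\vartheta\operatorname{Var}f\ge\frac\Delta3\cdot\frac49\cdot\frac38=\frac\Delta{18}.\qquad∎$$
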